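# A SHORT PROOF OF TAIL-AVERAGED CONVERGENCE FOR FEDERATED VARIANCE-REDUCED CATEGORICAL TD LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedVR-DistTD estimates return distributions with $N$ clients, control batches of size $B$, and $E$ local steps per round. Its main guarantee bounds the mean-square error of the tail average after $T$ local steps by $\mathcal O(E/(TNB))$ plus a geometrically decaying term. This note gives a short, self-contained proof. Each round is a random affine map whose additive term is centered. When the tail sum is grouped by the round in which each additive term entered, the groups are orthogonal and each is bounded by a geometric series. The argument needs no auxiliary target, client-drift estimate, or last-iterate error bound. It also removes the hypothesis $\|I-\alpha\bar A\|_J<1$ and replaces the unspecified constant by $20/(1-\sqrt{\bar\rho})^2$, where $\bar\rho$ bounds the contraction factor of a round.

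## 1 INTRODUCTION

Distributional temporal-difference (TD) learning estimates the law of the discounted return. Anonymous (2027), called *the source* below, introduced a federated version with linear categorical approximation. In each round, the clients pool a batch estimate of the mean TD direction and reuse it throughout their local updates. Theorem 1 of the source states that the tail average of the server iterates satisfies

$$
\mathbb E\|\bar\theta_T-\theta^\star\|_J^2\le C_E\left[\frac{E}{TNB}\operatorname{Tr}(\widetilde\Sigma_e)+\frac{E^2}{T^2}\rho^{\lfloor T/(2E)\rfloor}\,\mathbb E\|\theta^0-\theta^\star\|_J^2\right]\tag{1.1}
$$

for some $C_E$ independent of $T$. The source reaches this bound in stages. It assigns a random target to each round, proves that the last iterate approaches a noise floor, and then treats the average under an additional stability condition. This note asks:

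*Can the tail average be bounded directly from a single round?*

There are two obstacles, and linearity removes both.

(1) All local steps share one control error. However, a round simply multiplies the control direction by a random matrix that is independent of it. That matrix is determined by the run with exact control, so only this run needs a step-by-step analysis.

(2) The server iterates are correlated, and their noise depends on the current error. If the multiplicative noise is left inside the round matrices, the remaining noise is i.i.d. and centered. Its contributions to the tail sum are then exactly orthogonal.

The note contributes the following.

- A complete proof of (1.1) from the sampling and feature assumptions, with explicit contraction constants. The proof invokes no lemma of the source and no outside convergence theorem.
- A stronger statement. The condition $\|I-\alpha\bar A\|_J<1$ is dropped, $C_E$ depends only on $\bar\rho$, and $\rho$ may be any valid mean-square contraction factor of a round, including the smallest.

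## 2 RELATED WORK

**Linear categorical TD.** Rowland et al. (2018) established the Cramér contraction of the categorical Bellman operator. Peng et al. (2025) derived and analyzed the linear system used here, and Jin et al. (2025) added variance reduction. Lemma 1 contains estimates of the kind proved in those works, obtained by the classical TD calculation (Tsitsiklis & Van Roy, 1997; Bhandari et al., 2021). Its proof is included for completeness.

**Variance reduction.** Same-sample differences come from SVRG (Johnson & Zhang, 2013), and Xu et al. (2020) analyzed them for TD with inexact batches. Proposition 1 is the usual SVRG one-step calculation. Kahale (2020) treats an SVRG epoch for a quadratic objective as a random operator. Lemma 2 takes the same view and expresses an inexact-control round through the exact-control operator.

**Averaged linear stochastic approximation.** Lakshminarayanan & Szepesvári (2017) bound the second moments of the iterates and then their pairwise inner products. The closest general result is Theorem 1 of Samsonov et al. (2024), which assumes bounded noise and mean-square stability of random matrix products. Following Mou et al. (2020) and Durmus et al. (2022), its proof combines summation by parts, a martingale with iterate-dependent increments, and a last-iterate bound.

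Lemma 3 bypasses these steps using familiar ingredients. The random-product expansion and the orthogonality of its noise terms are standard for a single iterate. Grouping an average by noise index, with deterministic weights, goes back to Polyak & Juditsky (1992). Here the grouping is applied to the random products themselves, and no priority is claimed for this elementary device. Summation by parts can give a sharper leading constant, which (1.1) does not require.

Table 1: Routes to a mean-square bound for the average.

| Analysis | Route | Contractions used |
|---|---|---|
| Source, as outlined in its main text | Auxiliary target, last-iterate bound, averaging | Round and mean step |
| Lakshminarayanan & Szepesvári (2017) | Iterate moments, pairwise cross terms | Random step and mean step |
| Samsonov et al. (2024) | Last-iterate bound, summation by parts, martingale bound | Random products |
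| This note | One orthogonal sum | Round |

## 3 PRELIMINARIES AND PROBLEM SETUP

### 3.1 Markov Decision Process and Fixed Policy

Fix a policy with stationary state law $\mu_\pi$ and a discount factor $\gamma\in(0,1)$. A sample $\xi=(S,\omega,S')$ consists of a state $S\sim\mu_\pi$, the resulting reward $\omega\in[0,1]$, and the next state. By stationarity, $S'\sim\mu_\pi$. The distributional Bellman operator is

$$
(\mathcal T^\pi\eta)(s)=\mathbb E[(b_{\omega,\gamma})_\#\eta(S')\mid S=s],\qquad b_{\omega,\gamma}(z)=\omega+\gamma z.
$$

### 3.2 Linear Categorical Representation

Let $\iota_K=[K(1-\gamma)]^{-1}$. The atoms $0,\iota_K,\dots,K\iota_K$ delimit the cells $Q_k=[k\iota_K,(k+1)\iota_K)$ for $0\le k<K$. Given features $\phi(s)\in\mathbb R^d$ and $\theta=\operatorname{vec}(\Theta)$ with $\Theta\in\mathbb R^{d\times K}$, let $\eta_\theta(s)$ be the unit-mass signed measure on the atoms whose cumulative function on $Q_k$ equals

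$$
[\Theta^\top\phi(s)]_k+\frac{k+1}{K+1}.
$$

The squared Cramér distance $\ell^2_{2,\mu_\pi}$ is the squared $L^2(\mathrm dz)$ distance between cumulative functions, averaged over $\mu_\pi$. Put $\Sigma_\phi=\mathbb E[\phi(S)\phi(S)^\top]$, $J=I_K\otimes\Sigma_\phi$, and $\|x\|_J^2=x^\top Jx$. Integration over the cells gives

$$
\ell^2_{2,\mu_\pi}(\eta_\theta,\eta_{\theta'})=\iota_K\|\theta-\theta'\|_J^2.\tag{3.1}
$$

For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|_J^2)^{1/2}$.

### 3.3 Federated Problem Setting

The setting is that of the source.

**Assumption 1 (Sampling and features).** All $N$ clients take part in every round. All control and local samples are independent copies of $\xi$, independent also of the square-integrable initial point $\theta^0$. The features satisfy $\|\phi(s)\|_2\le1$ and $0\prec\lambda_{\min}I_d\preceq\Sigma_\phi\preceq\lambda_{\max}I_d$.

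## 4 FEDVR-DISTTD

### 4.1 The Categorical TD Direction

The sample direction is $h(\theta;\xi)=A(\xi)\theta-b(\xi)$, where

$$
A(\xi)=I_K\otimes[\phi(S)\phi(S)^\top]-M(\omega)\otimes[\phi(S)\phi(S')^\top],\qquad b(\xi)=\zeta(\omega)\otimes\phi(S).
$$

Categorical projection averages a cumulative function over each cell. With $\nu$ uniform on the atoms and $F$ denoting cumulative functions, the projection matrix and offset are therefore

$$
M_{kj}(\omega)=\frac{|Q_k\cap(\omega+\gamma Q_j)|}{\iota_K},\qquad
\zeta_k(\omega)=\frac1{\iota_K}\int_{Q_k}F_{(b_{\omega,\gamma})_\#\nu}(z)\,\mathrm dz-\frac{k+1}{K+1}.\tag{4.1}
$$

Let $\bar A=\mathbb EA(\xi)$ and $\bar b=\mathbb Eb(\xi)$. The projected Bellman fixed point is $\theta^\star=\bar A^{-1}\bar b$. Appendix A verifies these facts.

### 4.2 The Federated Update

In round $r$, the control direction $c^r$ is the average of $h(\theta^r;\cdot)$ over $NB$ control samples, $B$ from each client. Client $i$ starts from $\theta^r_{i,0}=\theta^r$ and takes $E$ steps of size $\alpha>0$, after which the server averages:

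$$
\theta^r_{i,t+1}=\theta^r_{i,t}-\alpha\big[A(\xi^r_{i,t})(\theta^r_{i,t}-\theta^r)+c^r\big],\qquad
\theta^{r+1}=\frac1N\sum_{i=1}^N\theta^r_{i,E}.\tag{4.2}
$$

After $R\ge1$ rounds, set $T=RE$, $s=\lfloor R/2\rfloor$, and $\bar\theta_T=(R-s)^{-1}\sum_{r=s}^{R-1}\theta^r$.

## 5 CONVERGENCE ANALYSIS

Assumption 1 holds throughout, and $e_r=\theta^r-\theta^\star$. Appendices A–D contain all proofs.

### 5.1 Ingredients

Let $\kappa_\gamma=1-\sqrt\gamma$.

**Lemma 1 (Operator bounds).** *For every $x\in\mathbb R^{dK}$,*

$$
x^\top\bar Ax\ge\kappa_\gamma\|x\|_J^2,\qquad
\mathbb E\|A(\xi)x\|_2^2\le\min\big\{2x^\top\bar Ax,\ (1+\sqrt\gamma)^2\|x\|_J^2\big\}.
$$

*In particular, $\bar A$ is invertible.*

The local samples of round $r$ enter through one matrix $L_r$, defined by

$$
Y^r_{i,0}=I,\qquad Y^r_{i,t+1}=Y^r_{i,t}-\alpha\big[A(\xi^r_{i,t})(Y^r_{i,t}-I)+\bar A\big],\qquad L_r=\frac1N\sum_{i=1}^NY^r_{i,E}.\tag{5.1}
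$$

This is the error map of a round run with the exact control $c^r=\bar Ae_r$.

The control samples enter through the centered quantities

$$
D(\xi)=\bar A^{-1}(A(\xi)-\bar A),\qquad v(\xi)=\bar A^{-1}h(\theta^\star;\xi).
$$

Let $D_r$ and $v_r$ be their averages over the $NB$ control samples of round $r$. Their one-sample variances are measured by

$$
c_0=\max_{\|x\|_J=1}\mathbb E\|D(\xi)x\|_J^2,\qquad
\widetilde\Sigma_e=J^{1/2}\,\mathbb E[v(\xi)v(\xi)^\top]\,J^{1/2}.
$$

**Lemma 2 (One round).** *The server errors satisfy*

$$
e_{r+1}=G_re_r+w_r,\qquad G_r=L_r+(L_r-I)D_r,\qquad w_r=(L_r-I)v_r.\tag{5.2}
$$

*The pairs $(G_r,w_r)$ are bounded, i.i.d., and independent of $e_0$. Moreover, $\mathbb Ew_r=0$.*

### 5.2 Global Parameter Convergence

The smallest mean-square contraction factors of a round, with exact and with sampled control, are

$$
q_\star=\max_{\|x\|_J=1}\mathbb E\|L_0x\|_J^2,\qquad \rho_\star=\max_{\|x\|_J=1}\mathbb E\|G_0x\|_J^2.
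$$

For $0<\alpha<1/2$, the next two propositions bound them in terms of the explicit constants

$$
\begin{aligned}
a&=1-2\alpha(1-2\alpha)\kappa_\gamma\lambda_{\min},\\
q_{\rm loc}&=\frac{\lambda_{\max}}{\lambda_{\min}}a^E+2\alpha^2(1+\sqrt\gamma)^2\lambda_{\max}\frac{1-a^E}{1-a},\\
\rho_0&=q_{\rm loc}+(1+\sqrt{q_{\rm loc}})^2\frac{c_0}{NB}.
\end{aligned}\tag{5.3}
$$

**Proposition 1 (Exact control).** *If $0<\alpha<1/2$, then $q_\star\le q_{\rm loc}$.*

**Proposition 2 (Sampled control).** *For every $\alpha>0$,*

$$
q_\star\le\rho_\star\le q_\star+(1+\sqrt{q_\star})^2\frac{c_0}{NB},\qquad
\|w_0\|_{L^2}^2\le(1+\sqrt{q_\star})^2\frac{\operatorname{Tr}(\widetilde\Sigma_e)}{NB}.
$$

These one-round estimates lead directly to the tail average.

**Lemma 3 (Tail sum).** *If $\rho_\star\le\rho<1$, then*

$$
\Big\|\sum_{r=s}^{R-1}e_r\Big\|_{L^2}\le\frac{\rho^{s/2}\|e_0\|_{L^2}+\sqrt R\,\|w_0\|_{L^2}}{1-\sqrt\rho}.
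$$

**Theorem 1 (Tail-averaged mean-square convergence).** *Let $0<\alpha<1/2$ and $\rho=\rho_0$. More generally, let $\alpha>0$ and let $\rho$ be any number with $\rho\ge\rho_\star$. If $\rho\le\bar\rho<1$, then for every $T=RE$,*

$$
\mathbb E\|\bar\theta_T-\theta^\star\|_J^2\le\frac{20}{(1-\sqrt{\bar\rho})^2}\left[\frac{E}{TNB}\operatorname{Tr}(\widetilde\Sigma_e)+\frac{E^2}{T^2}\rho^{\lfloor T/(2E)\rfloor}\,\mathbb E\|\theta^0-\theta^\star\|_J^2\right].\tag{5.4}
$$

**Corollary 1 (Cramér error).** *Under the same conditions, $\mathbb E\,\ell^2_{2,\mu_\pi}(\eta_{\bar\theta_T},\eta_{\theta^\star})$ is at most $\iota_K$ times the right side of (5.4).*

**Remark 1 (The source's constants).** The source defines $a$, $q_{\rm loc}$, $\rho$, $C_{\beta,\tau}$, $c_0$ and $\widetilde\Sigma_e$ in appendices that were not available for this note. Its formulas may therefore differ from those above. The general form of Theorem 1 covers its statement whatever those formulas are.

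Indeed, the source's $\rho$ is a one-round contraction factor. In its own notation, its equation (5.7) with $R=1$ says that, for every initial point,

$$
\mathbb E\|e_1\|_J^2\le\rho\|e_0\|_J^2+2C_{\beta,\tau}\operatorname{Tr}(\widetilde\Sigma_e)/(NB).
$$

Take $e_0=tx$, divide by $t^2$, and let $t\to\infty$. By (5.2), any such $\rho$ is at least $\rho_\star$. Theorem 1 thus applies with the source's $\rho$ throughout the source's parameter range.

If the source normalizes $\widetilde\Sigma_e$ differently, the choice $e_0=0$ bounds $\|w_0\|_{L^2}^2$ by the last term above. Lemma 3 then gives (1.1) in that normalization. This remark only matches constants, and no proof below uses it.

**Remark 2 (Admissible parameters).** Let $\chi=\lambda_{\max}/\lambda_{\min}$. The choices

$$
\alpha\le\frac{\kappa_\gamma}{64\chi},\qquad E\ge\frac{\log(8\chi)}{\alpha\kappa_\gamma\lambda_{\min}},\qquad NB\ge\frac{36}{\kappa_\gamma^2\lambda_{\min}}
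$$

give $\rho_0\le1/2$, as checked in Appendix E. Hence (1.1) holds for them with $\rho=1/2$ and $C_E=234$.

## 6 CONCLUSION

The tail-average guarantee for FedVR-DistTD follows from the standard exact-control estimate and two uses of orthogonality. The first separates the control error from the local updates within a round. The second separates the contributions of different rounds to the tail sum. Both use the independent sampling of Assumption 1, so this result, like the source's theorem, does not cover Markovian samples.

## A THE CATEGORICAL OPERATOR

### A.1 The Fixed-Point Equation

Put $f=\Theta^\top\phi(S')$. The cumulative functions of $\eta_\theta(S')$ and $\nu$ differ by $\sum_jf_j\mathbf 1_{Q_j}$. After pushforward by $b_{\omega,\gamma}$, they differ by $\sum_jf_j\mathbf 1_{\omega+\gamma Q_j}$. By (4.1), the cumulative function of $(b_{\omega,\gamma})_\#\eta_\theta(S')$ therefore has average $[M(\omega)f+\zeta(\omega)]_k+\frac{k+1}{K+1}$ on $Q_k$.

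Cumulative functions in the linear class are constant on cells. The Cramér projection of $\mathcal T^\pi\eta_\theta$ is thus given by least-squares regression of $M(\omega)f+\zeta(\omega)$ on $\phi(S)$. By the normal equations, it equals $\eta_\theta$ exactly when

$$
\mathbb E\big[(\Theta^\top\phi(S)-M(\omega)f-\zeta(\omega))\otimes\phi(S)\big]=0,
$$

that is, when $\bar A\theta=\bar b$.

### A.2 Proof of Lemma 1

The intervals $\omega+\gamma Q_j$ are disjoint, have length $\gamma\iota_K$, and lie in $[0,(1-\gamma)^{-1}]$. So the nonnegative matrix $M(\omega)$ has row sums at most $1$ and column sums $\gamma$. Cauchy–Schwarz in each row gives, for all $f\in\mathbb R^K$,

$$
\|M(\omega)f\|_2^2\le\sum_{k,j}M_{kj}(\omega)f_j^2=\gamma\|f\|_2^2.
$$

For $x=\operatorname{vec}(X)$, set $U=X^\top\phi(S)$ and $V=M(\omega)X^\top\phi(S')$. Then $A(\xi)x=(U-V)\otimes\phi(S)$ and $\mathbb E\|U\|_2^2=\|x\|_J^2$. Stationarity gives $\mathbb E\|V\|_2^2\le\gamma\|x\|_J^2$. Hence, by Cauchy–Schwarz,

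$$
x^\top\bar Ax=\mathbb E[U^\top(U-V)]\ge(1-\sqrt\gamma)\|x\|_J^2.
$$

Since $\|\phi\|_2\le1$, we have $\mathbb E\|A(\xi)x\|_2^2\le\mathbb E\|U-V\|_2^2$. The right side is at most $(1+\sqrt\gamma)^2\|x\|_J^2$ by the triangle inequality. It also equals $2x^\top\bar Ax-\mathbb E\|U\|_2^2+\mathbb E\|V\|_2^2$, which is at most $2x^\top\bar Ax$. ∎

## B PROOF OF LEMMA 2

For every client and local step,

$$
\theta^r_{i,t}-\theta^r=(Y^r_{i,t}-I)\bar A^{-1}c^r,
$$

because both sides vanish at $t=0$ and, by (4.2) and (5.1), obey $u_{t+1}=u_t-\alpha[A(\xi^r_{i,t})u_t+c^r]$. Averaging at $t=E$ gives $e_{r+1}=e_r+(L_r-I)\bar A^{-1}c^r$. Substituting $\bar A^{-1}c^r=e_r+D_re_r+v_r$ yields (5.2).

The pair $(G_r,w_r)$ is a fixed bounded function of the samples of round $r$, which gives the independence claims. Finally, $v_r$ is centered and independent of $L_r$, so $\mathbb Ew_r=0$. ∎

## C CONTRACTION OF ONE ROUND

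### C.1 Proof of Proposition 1

Fix a client $i$ and a vector $x$ with $\|x\|_J=1$. Write $y_t=Y^0_{i,t}x$ and $A_t=A(\xi^0_{i,t})$. Then

$$
y_{t+1}=y_t-\alpha g_t,\qquad g_t=A_ty_t-(A_t-\bar A)x.
$$

Since $A_t$ is independent of $y_t$, we have $\mathbb E[g_t\mid y_t]=\bar Ay_t$. A variance is at most the corresponding second moment, so Lemma 1 gives

$$
\mathbb E[\|g_t\|_2^2\mid y_t]\le2\,\mathbb E[\|A_ty_t\|_2^2\mid y_t]+2\,\mathbb E\|A_tx\|_2^2\le4y_t^\top\bar Ay_t+2(1+\sqrt\gamma)^2.
$$

Expanding the square and using $y_t^\top\bar Ay_t\ge\kappa_\gamma\lambda_{\min}\|y_t\|_2^2$,

$$
\begin{aligned}
\mathbb E[\|y_{t+1}\|_2^2\mid y_t]&\le\|y_t\|_2^2-2\alpha(1-2\alpha)\,y_t^\top\bar Ay_t+2\alpha^2(1+\sqrt\gamma)^2\\
&\le a\|y_t\|_2^2+2\alpha^2(1+\sqrt\gamma)^2.
\end{aligned}
$$

Here $0<a<1$, because $\lambda_{\min}\le1$. Iterate from $\|y_0\|_2^2\le1/\lambda_{\min}$ and multiply by $\lambda_{\max}$ to obtain $\mathbb E\|y_E\|_J^2\le q_{\rm loc}$. By convexity, the client average $L_0x$ obeys the same bound. ∎

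### C.2 Proof of Proposition 2

If $X$ is independent of $L_0$, then conditioning on $X$ and the triangle inequality give

$$
\|(L_0-I)X\|_{L^2}\le(1+\sqrt{q_\star})\|X\|_{L^2}.\tag{C.1}
$$

Fix $x$ with $\|x\|_J=1$. Both $v_0$ and $D_0x$ are independent of $L_0$ and are averages of $NB$ i.i.d. centered vectors. Thus

$$
\|v_0\|_{L^2}^2=\frac{\operatorname{Tr}(\widetilde\Sigma_e)}{NB},\qquad \|D_0x\|_{L^2}^2\le\frac{c_0}{NB}.
$$

Taking $X=v_0$ in (C.1) bounds $w_0$. Given $L_0$, the vector $(L_0-I)D_0x$ is centered, so

$$
\|G_0x\|_{L^2}^2=\|L_0x\|_{L^2}^2+\|(L_0-I)D_0x\|_{L^2}^2.
$$

By (C.1), the last term lies between $0$ and $(1+\sqrt{q_\star})^2c_0/(NB)$. Maximizing over $x$ gives both bounds on $\rho_\star$. ∎

## D THE TAIL AVERAGE

### D.1 Proof of Lemma 3

Unroll (5.2), sum over the tail, and collect the coefficients of $e_0,w_0,w_1,\dots$:

$$
\sum_{r=s}^{R-1}e_r=W_0e_0+\sum_{j=1}^{R-1}W_jw_{j-1},\qquad W_j=\sum_{r=\max(s,j)}^{R-1}G_{r-1}\cdots G_j.\tag{D.1}
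$$

An empty product is $I$. The matrix $W_j$ depends only on rounds $j,j+1,\dots$.

In each product in (D.1), every factor $G_k$ is independent of the vector on which it acts. It therefore multiplies the $L^2$ norm by at most $\sqrt\rho$. Summing geometric series gives

$$
\|W_0e_0\|_{L^2}\le\frac{\rho^{s/2}\|e_0\|_{L^2}}{1-\sqrt\rho},\qquad
\|W_jw_{j-1}\|_{L^2}\le\frac{\|w_0\|_{L^2}}{1-\sqrt\rho}.
$$

For $1\le j<k$, the triple $(W_j,W_k,w_{k-1})$ depends only on rounds $j$ and later. The centered vector $w_{j-1}$ is independent of it, so

$$
\mathbb E\big[w_{j-1}^\top W_j^\top JW_kw_{k-1}\big]=(\mathbb Ew_{j-1})^\top\,\mathbb E\big[W_j^\top JW_kw_{k-1}\big]=0.
$$

By Pythagoras, the sum over $j$ in (D.1) has norm at most $\sqrt R\,\|w_0\|_{L^2}/(1-\sqrt\rho)$. The triangle inequality adds the term $W_0e_0$. ∎

### D.2 Proof of Theorem 1 and Corollary 1

For $0<\alpha<1/2$, Propositions 1 and 2 give $\rho_\star\le\rho_0$. In either case of the theorem, then, $q_\star\le\rho_\star\le\rho<1$, and Proposition 2 yields $\|w_0\|_{L^2}^2\le4\operatorname{Tr}(\widetilde\Sigma_e)/(NB)$. Divide the bound of Lemma 3 by $R-s\ge R/2$:

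$$
\|\bar\theta_T-\theta^\star\|_{L^2}\le\frac{2}{1-\sqrt{\bar\rho}}\left[2\sqrt{\frac{\operatorname{Tr}(\widetilde\Sigma_e)}{RNB}}+\frac{\rho^{s/2}}R\|e_0\|_{L^2}\right].
$$

Square using $(2p+q)^2\le5(p^2+q^2)$, and substitute $R=T/E$ and $s=\lfloor T/(2E)\rfloor$. This is (5.4). The corollary follows from (3.1). ∎

## E VERIFICATION OF REMARK 2

Since $\alpha\le1/4$, we have $1-a\ge\alpha\kappa_\gamma\lambda_{\min}$. Hence

$$
q_{\rm loc}\le\chi\exp(-\alpha\kappa_\gamma\lambda_{\min}E)+\frac{8\alpha\chi}{\kappa_\gamma}\le\frac14.
$$

For $y=\bar A^{-1}u$, Lemma 1 gives $\kappa_\gamma\|y\|_J^2\le y^\top u\le\lambda_{\min}^{-1/2}\|y\|_J\|u\|_2$. Taking $u=(A(\xi)-\bar A)x$ and applying Lemma 1 again shows that $c_0\le4/(\kappa_\gamma^2\lambda_{\min})$. Therefore $\rho_0\le\frac14+\frac94\cdot\frac4{36}=\frac12$. Finally, $20/(1-2^{-1/2})^2<234$. ∎
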